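# $C^{1,1}$ functions and second divided differences on lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a real function on a full-rank lattice $\Lambda$ of the Euclidean space $\mathbb R^n$, with second divided differences bounded by $1$ at all lattice points and for all lattice steps. We study the best bound $\kappa(\Lambda)$ that can be guaranteed for the Lipschitz constant of the gradient of an interpolant of $f$. Up to absolute factors, and for $n\ge2$, we prove that $\kappa(\Lambda)$ is $\log n$ for the cubic lattice, $1$ for the best lattices and $\sqrt n$ for the worst ones, which can be taken rectangular. The first two upper bounds follow from a dimension-free estimate, logarithmic in the ratio of the covering radius to the packing radius. If $f$ is bounded below, the interpolant can also be given the same infimum as $f$, at the cost of a factor $5$.

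**Keywords:** Divided differences, $C^{1,1}$ functions, lattices, extremal interpolation, Lipschitz selection, optimality conditions

## 1 Introduction

Second order analysis of functions with Lipschitz gradient has been part of optimization theory since the work of Hiriart-Urruty, Strodiot and Nguyen [9]. La Torre and Rocca [11] characterized these functions, among the locally bounded ones, by the local boundedness of the second directional divided differences. They stressed that this test uses function values alone. It does, however, use all points and all small steps, while a method which samples on a mesh sees only the differences with nodes on that mesh. We ask how much smoothness those differences certify, and how the answer depends on the mesh and on the dimension.

In the continuum nothing is lost. If $F$ is continuous on $\mathbb R^n$ and all its second divided differences are bounded by $M$, then both functions $\frac M2|x|^2\pm F(x)$ are convex, and $\nabla F$ is $M$-Lipschitz. On a lattice $\Lambda$ the best interpolant may lose a factor $\kappa(\Lambda)$ (definition 2.1), and this factor is unchanged when the lattice is rescaled. We prove that, for $n\ge2$,

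$$\tfrac13\log_2 n\le\kappa(\mathbb Z^n)\le 2100+100\log_2 n,$$

$$1\le\inf_\Lambda\kappa(\Lambda)\le 2500,\qquad \tfrac1{12}\sqrt{n-1}\le\sup_\Lambda\kappa(\Lambda)\le10^6\sqrt n,$$

where $\Lambda$ runs over the full-rank lattices of $\mathbb R^n$. The numerical constants have not been optimized.

For $n=1$ this is the extremal interpolation problem of Favard [8] and Subbotin [18], and $\kappa(\mathbb Z)=2$; see [14] for nonuniform grids. Multivariate versions are studied in [7], [10] and [13]. In particular, Duarte and Torres [7] extend periodic data with bounded differences on a rectangular grid to functions with Lipschitz derivatives. To our knowledge, the order of growth of $\kappa$ with the dimension has not been determined before.

On arbitrary sets, dimension-free extension theorems are available when the gradients are prescribed together with the values ([19], [12], [1]). When only values are given, the gradients must be found by solving a Lipschitz selection problem [4]. For such data, the linear extension operators of [5] have norm bounds exponential in a power of $n$. Our main task is to solve the selection problem on a lattice with a loss of the correct order. We use ideas from Brudnyi and Kalton [3], who showed that second differences control affine approximation with a bounded constant on Euclidean balls, and with a constant of order $\log n$ on the ball of $\ell_1^n$.

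The rest of this section collects the tools for the proofs. We write $|x|$ for the Euclidean norm and $x\cdot y$ for the scalar product.

### 1.1 Divided differences on a lattice

Throughout, $\Lambda$ is a discrete subgroup spanning $\mathbb R^n$. For $f:\Lambda\to\mathbb R$ and $x,d\in\Lambda$ we set

$$D_df(x)=f(x+d)-f(x),\qquad \delta_2^df(x)=D_d^2f(x)=f(x+2d)-2f(x+d)+f(x),$$

$$[f]=\sup\left\{\frac{|\delta_2^df(x)|}{|d|^2}:\ x,d\in\Lambda,\ d\ne0\right\}.$$

**Lemma 1.1.** *If $[f]<\infty$, then $|D_aD_bf(x)|\le5[f]\,|a||b|$ for all $x,a,b\in\Lambda$.*

*Proof.* By homogeneity it suffices to prove the bound $5|a||b|$ when $[f]\le1$. We may assume $0<|a|\le|b|$. The identity

$$D_{2a}D_{2b}f(x)=\delta_2^{a+b}f(x)-\delta_2^{a-b}f(x+2b)$$

gives $|D_{2a}D_{2b}f|\le2|a|^2+2|b|^2$. Since $D_{2a}=2D_a+D_a^2$, we have

$$4D_aD_b=D_{2a}D_{2b}-D_{2b}D_a^2-2D_aD_b^2.$$

Hence $|D_aD_bf|\le|a|^2+\frac32|b|^2$, and this holds for any pair of lattice vectors. Apply it to $ta$ and $b$, with $t=\lceil|b|/|a|\rceil$. Summing second differences along $a$ gives $|D_{ta}f-tD_af|\le\frac12t(t-1)|a|^2$. Therefore

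$$|D_aD_bf|\le t|a|^2+\frac{3|b|^2}{2t}+(t-1)|a|^2\le\left(2+\tfrac32+1\right)|a||b|.\qquad\square$$

We shall work with the odd functions

$$\varphi_x(d)=\tfrac12\big(f(x+d)-f(x-d)\big).$$

If $[f]\le\frac15$, then for all $x,y,a,b,d\in\Lambda$:

$$|f(x+d)-f(x)-\varphi_x(d)|\le\tfrac1{10}|d|^2,\tag{1}$$

$$|\varphi_x(a+b)-\varphi_x(a)-\varphi_x(b)|\le|a||b|,\tag{2}$$

$$|\varphi_y(d)-\varphi_x(d)|\le|x-y||d|.\tag{3}$$

Indeed, the expressions inside the absolute values are, respectively, $\frac12\delta_2^df(x-d)$, $\frac12(D_aD_b-D_{-a}D_{-b})f(x)$ and $\frac12D_{y-x}D_{2d}f(x-d)$.

### 1.2 Covering radius and random rounding

Let $\Gamma$ be a subgroup of $\Lambda$ with linear span $V$. Its *covering radius* is $\mu(\Gamma)=\max_{z\in V}\operatorname{dist}(z,\Gamma)$. We denote by $\lambda(\Lambda)$ the length of a shortest nonzero vector of $\Lambda$. The ratio of the covering radius to the packing radius is

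$$\gamma(\Lambda)=\frac{2\mu(\Lambda)}{\lambda(\Lambda)}\ge1.$$

For example, $\gamma(\mathbb Z^n)=\sqrt n$. All random vectors in this paper take finitely many values. The next two lemmas are standard, and we include their short proofs.

**Lemma 1.2.** *Let $\rho>0$ and $\mu(\Gamma)\le\rho$.*

*(i) If $V$ is spanned by vectors of $\Gamma$ of length at most $r$, then $\mu(\Gamma)\le\frac r2\sqrt n$.*

*(ii) For each $z\in V$ there is a random vector $Y$ in $\Gamma$ with $\mathbb EY=z$ and $\mathbb E|Y-z|^2\le\rho^2$.*

*(iii) If $\alpha,\beta\ge0$, $u\in V$ and $u\cdot d\le\alpha(|d|^2+\rho^2)+\beta|d|$ for all $d\in\Gamma$, then $|u|\le10\alpha\rho+3\beta$.*

*Proof.* i) Expand $z\in V$ in a basis of such vectors. Round the coefficients to neighboring integers, independently and without bias. The mean square error is at most $nr^2/4$.

ii) The function $c\mapsto\operatorname{dist}(c,\Gamma)^2-|c-z|^2$ attains its maximum on $V$ at some point $c$. Let $S$ be the finite set of points of $\Gamma$ nearest to $c$. If $z\notin\operatorname{conv}S$, there is $v\in V$ with $(z-y)\cdot v>0$ for all $y\in S$, and a small move of $c$ in the direction $v$ increases the function. Thus $z=\mathbb EY$ for some $Y$ with values in $S$, and $\mathbb E|Y-z|^2\le\mathbb E|Y-c|^2\le\rho^2$.

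iii) For $u\ne0$ choose $d\in\Gamma$ within distance $\rho$ of $2\rho u/|u|$. Then $u\cdot d\ge\rho|u|$ and $|d|\le3\rho$. $\square$

**Lemma 1.3.** *Let $\psi:\Gamma\to\mathbb R$ satisfy $\mathbb E\psi(X)\le0$ for every random vector $X$ in $\Gamma$ with $\mathbb EX=0$. Then there is $u\in V$ with $\psi(d)\le u\cdot d$ on $\Gamma$. If, for some $R\ge0$, we have $\mathbb E\psi(X)\le R|\mathbb EX|$ for every $X$ in $\Gamma$, then $u$ can be chosen with $|u|\le R$.*

*Proof.* The function $\hat\psi(z)=\sup\{\mathbb E\psi(X):\mathbb EX=z\}$ is concave on $V$, majorizes $\psi$ and never equals $-\infty$. It is finite, because $\hat\psi(z)+\hat\psi(-z)\le2\hat\psi(0)\le0$. Any supergradient $u$ at $0$ proves the first assertion.

In the second case $\hat\psi(z)\le R|z|$. By separation there is an affine function with $\hat\psi(z)\le u\cdot z+c\le R|z|$ on $V$. The last inequality forces $c\le0$ and $|u|\le R$. $\square$

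### 1.3 Extension theorems

The condition in the following theorem is due to Wells [19]. The formula is due to Azagra, Le Gruyer and Mudarra.

**Theorem 1.1.** [1, Theorem 3.4] *Let $S\subset\mathbb R^n$ be nonempty, and let $f:S\to\mathbb R$, $g:S\to\mathbb R^n$ and $M>0$ satisfy*

$$f(y)\le f(x)+\tfrac12(g(x)+g(y))\cdot(y-x)+\tfrac M4|x-y|^2-\tfrac1{4M}|g(x)-g(y)|^2$$

*for all $x,y\in S$. Put*

$$q(z)=\inf_{x\in S}\left\{f(x)+g(x)\cdot(z-x)+\tfrac M2|z-x|^2\right\}+\tfrac M2|z|^2,$$

*and let $\operatorname{conv}q$ be the convex envelope of $q$. Then $F=\operatorname{conv}q-\frac M2|\cdot|^2$ is differentiable, $F=f$ and $\nabla F=g$ on $S$, and $\operatorname{Lip}(\nabla F)\le M$.*

**Corollary 1.1.** *Let $K,L>0$ and $f:\Lambda\to\mathbb R$. Suppose that $g:\Lambda\to\mathbb R^n$ is $L$-Lipschitz and*

$$|f(x+d)-f(x)-g(x)\cdot d|\le K|d|^2\qquad(x,d\in\Lambda).$$

*Then theorem 1.1 applies with $S=\Lambda$ and $M=4K+L$.*

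*Proof.* Average the estimates at $x$ and at $y$, and use $K+L^2/(4M)\le M/4$. $\square$

Kirszbraun's theorem [2, Chapter 1] states that an $L$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space. We need a known consequence of it.

**Lemma 1.4.** *Let $V$ be a subspace of $\mathbb R^n$ and $L,\eta>0$. If $p:\Lambda\to V$ satisfies*

$$|p(x)-p(y)|^2\le L^2|x-y|^2+2\eta^2\qquad(x,y\in\Lambda),$$

*then there is an $L$-Lipschitz map $g:\Lambda\to V$ with $|g-p|\le\eta$ on $\Lambda$.*

*Proof.* Let $(e_x)$ be the standard basis of $\ell_2(\Lambda)$. The map $(x,\eta e_x/L)\mapsto p(x)$ is $L$-Lipschitz on a subset of $\mathbb R^n\oplus\ell_2(\Lambda)$. Extend it, and let $g(x)$ be the value of the extension at $(x,0)$. $\square$

## 2 The main results

**Definition 2.1.** *An interpolant of $f:\Lambda\to\mathbb R$ is a differentiable function $F:\mathbb R^n\to\mathbb R$ with globally Lipschitz gradient and $F=f$ on $\Lambda$. We set*

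$$\kappa(\Lambda)=\sup_{[f]\le1}\ \inf\{\operatorname{Lip}(\nabla F):F\text{ is an interpolant of }f\}.$$

If $\operatorname{Lip}(\nabla F)\le L$, Taylor's formula gives

$$|F(x+d)-F(x)-\nabla F(x)\cdot d|\le\tfrac L2|d|^2.\tag{4}$$

Thus $[f]\le\operatorname{Lip}(\nabla F)$ for every interpolant, and $\kappa(\Lambda)\ge1$.

The following example shows that $\kappa(\mathbb Z^n)$ is unbounded. It is built on the function $s\ln|s|$, used on $\ell_1$ by Ribe [16] and in [3].

**Example 2.1.** Let $\psi(s)=s\ln|s|$, with $\psi(0)=0$, and let $f(x)=\psi(x_1+\dots+x_n)$ on $\mathbb Z^n$.

The function $u(s)=\psi(s+1)-2\psi(s)+\psi(s-1)$ is continuous and odd, and it vanishes at infinity. For $s\ne0,\pm1$ its derivative is $\ln|1-s^{-2}|$. Hence $\max|u|=u(1/\sqrt2)=2\ln(1+\sqrt2)<2$. For $t>0$ we have $\psi(s+t)-2\psi(s)+\psi(s-t)=t\,u(s/t)$. Since the $d_i$ are integers,

$$|\delta_2^df(x)|\le2\sum_i|d_i|\le2|d|^2,$$

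that is, $[f]\le2$.

Let $F$ be an interpolant and $L=\operatorname{Lip}(\nabla F)$. Since $F$ vanishes at $0$ and at the coordinate vectors, (4) gives $\partial_iF(0)\le L/2$ for all $i$. Applying (4) once more, we get $n\ln n=F(1,\dots,1)\le nL$. Therefore $\kappa(\mathbb Z^n)\ge\frac12\ln n$.

For the upper bounds we must select a gradient at each lattice point. In the next definition and the next three lemmas, $f$ is fixed and $[f]\le\frac15$.

**Definition 2.2.** *For $x\in\Lambda$ and $K,\varepsilon>0$, the set of approximate gradients of $f$ at $x$ is*

$$G_x(K,\varepsilon)=\{p\in\mathbb R^n:\ |\varphi_x(d)-p\cdot d|\le K|d|^2+\varepsilon\ \text{ for all }d\in\Lambda\}.$$

This set is closed and convex. Since $\varphi_x$ is odd, removing the absolute value does not change it.

We first obtain approximate gradients with $\varepsilon$ of the order of the squared covering radius. The first part of the proof is a lattice counterpart of the result of [3] for Euclidean balls.

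**Lemma 2.1.** *Let $\Gamma$ be a subgroup of $\Lambda$ with span $V$, and let $\rho>0$ with $\mu(\Gamma)\le\rho$. There are maps $p,g:\Lambda\to V$ such that $g$ is $5$-Lipschitz, $|g-p|\le360\rho$ and*

$$|\varphi_x(d)-p(x)\cdot d|\le18(|d|^2+\rho^2)\qquad(x\in\Lambda,\ d\in\Gamma).\tag{5}$$

*In particular,*

$$|\varphi_x(d)-g(x)\cdot d|\le198(|d|^2+\rho^2)\qquad(x\in\Lambda,\ d\in\Gamma).\tag{6}$$

*Proof.* Fix $x$ and write $\varphi=\varphi_x$. Every $d\in\Gamma$ is a sum of $O(|d|)$ vectors of a fixed basis of $\Gamma$ and their opposites. So (2) gives $\varphi(d)=O(1+|d|^2)$, and the number

$$B=\sup\left\{\frac{\mathbb E\varphi(X)}{\mathbb E|X|^2+\rho^2}:\ X\text{ a random vector in }\Gamma,\ \mathbb EX=0\right\}$$

is finite. It is also nonnegative.

Take such an $X$ and put $\sigma^2=\mathbb E|X|^2$. If $X'$ is an independent copy of $X$, (2) gives $2\mathbb E\varphi(X)\le\mathbb E\varphi(X+X')+\sigma^2$. Hence

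$$\mathbb E\varphi(X)\le B\left(\sigma^2+\tfrac12\rho^2\right)+\tfrac12\sigma^2.\tag{7}$$

Next, conditionally on $X$, let $Y$ be the rounding of $X/2$ given by lemma 1.2(ii), and put $W=X-2Y$. Both $Y$ and $W$ take values in $\Gamma$ and have mean zero. Moreover $\mathbb E|Y|^2\le\frac14\sigma^2+\rho^2$ and $\mathbb E|W|^2\le4\rho^2$. By (2),

$$\varphi(X)\le2\varphi(Y)+\varphi(W)+2|Y|^2+|W|^2,$$

and so

$$\mathbb E\varphi(X)\le B\left(\tfrac12\sigma^2+9\rho^2\right)+\tfrac12\sigma^2+6\rho^2.\tag{8}$$

Adding (7) and (8) with weights $\frac{17}{18}$ and $\frac1{18}$, we obtain

$$\mathbb E\varphi(X)\le\left(\tfrac{35}{36}B+\tfrac12\right)(\sigma^2+\rho^2).$$

Thus $B\le18$. Lemma 1.3, applied to $\varphi(d)-18(|d|^2+\rho^2)$, gives a vector $p(x)\in V$, and (5) follows because $\varphi$ is odd.

By (3) and (5), $(p(x)-p(y))\cdot d\le36(|d|^2+\rho^2)+|x-y||d|$ on $\Gamma$. Lemma 1.2(iii) gives $|p(x)-p(y)|\le360\rho+3|x-y|$. We can therefore apply lemma 1.4 with $L=5$ and $\eta=360\rho$. Finally, (6) follows from $360\rho|d|\le180(|d|^2+\rho^2)$. $\square$

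The next lemma halves $\varepsilon$. The constant $K$ grows by an additive amount only, and this is the source of the logarithm.

**Lemma 2.2.** *If $p\in G_x(K,\varepsilon)$, then $\operatorname{dist}\big(p,G_x(K+\frac12,\frac\varepsilon2)\big)\le\sqrt{K\varepsilon/2}$.*

*Proof.* The function $\phi(d)=\varphi_x(d)-p\cdot d$ satisfies (2). Let $X$ be any random vector in $\Lambda$, with mean $m$, and let $X'$ be an independent copy. Then $\mathbb E\phi(X)\le K\mathbb E|X|^2+\varepsilon$, and also

$$2\mathbb E\phi(X)\le\mathbb E\phi(X+X')+\mathbb E|X|^2\le(2K+1)\mathbb E|X|^2+2K|m|^2+\varepsilon.$$

For $\psi(d)=\phi(d)-(K+\frac12)|d|^2-\frac\varepsilon2$ these two inequalities give

$$\mathbb E\psi(X)\le\min\left\{\tfrac\varepsilon2,K|m|^2\right\}\le\sqrt{K\varepsilon/2}\,|m|.$$

By lemma 1.3 there is $u$ with $|u|\le\sqrt{K\varepsilon/2}$ and $\psi(d)\le u\cdot d$ on $\Lambda$. This means that $p+u\in G_x(K+\frac12,\frac\varepsilon2)$. $\square$

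To make the corrections at different points compatible, we project onto slightly larger sets.

**Lemma 2.3.** *Suppose that $\operatorname{dist}(u,G_x(K,\varepsilon))\le r$ and $\operatorname{dist}(v,G_y(K,\varepsilon))\le r$. Let $p$ be the point of $G_x(K+1,2\varepsilon)$ nearest to $u$, and $q$ the point of $G_y(K+1,2\varepsilon)$ nearest to $v$. Then*

$$|p-q|^2\le|u-v|^2+\frac{r^2|x-y|}{2\sqrt\varepsilon}.$$

*Proof.* Put $\theta=|x-y|/(2\sqrt\varepsilon)$, so that $|x-y||d|\le\theta(|d|^2+\varepsilon)$. By (3), $q\in G_x(K+1+\theta,(2+\theta)\varepsilon)$. Choose $p_0\in G_x(K,\varepsilon)$ with $|u-p_0|\le r$. Averaging the defining inequalities, we find

$$\frac{q+\theta p_0}{1+\theta}\in G_x(K+1,2\varepsilon).$$

The variational inequality for the nearest point $p$ now gives

$$(u-p)\cdot(q-p)\le\theta\,(u-p)\cdot(p-p_0)\le\tfrac\theta4|u-p_0|^2\le\tfrac\theta4r^2.$$

In the same way $(v-q)\cdot(p-q)\le\frac\theta4r^2$. Adding the two inequalities,

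$$|p-q|^2\le(u-v)\cdot(p-q)+\tfrac\theta2r^2\le\tfrac12|u-v|^2+\tfrac12|p-q|^2+\tfrac\theta2r^2.\qquad\square$$

**Theorem 2.1.** *For every $n$ and every full-rank lattice $\Lambda\subset\mathbb R^n$,*

$$\kappa(\Lambda)\le2100+200\log_2\gamma(\Lambda).$$

*Proof.* Let $[f]\le\frac15$, and write $\mu,\lambda,\gamma$ for the parameters of $\Lambda$. Put

$$\varepsilon_j=7200\,\mu^2\,2^{-j},\qquad K_j=18+2j.$$

Let $N$ be the least integer with $\varepsilon_N\le\lambda^2$, and let $H=K_N$. Since $\varepsilon_0=1800\gamma^2\lambda^2$, we have $1\le N\le12+2\log_2\gamma$ and $H\le42+4\log_2\gamma$.

We construct maps $g_0,\dots,g_N:\Lambda\to\mathbb R^n$ such that, for all $x\in\Lambda$,

$$\operatorname{Lip}(g_j)^2\le25+7jH,\qquad\operatorname{dist}\big(g_j(x),G_x(K_j,\varepsilon_j)\big)\le\sqrt{H\varepsilon_j}.\tag{9}$$

Lemma 2.1, with $\Gamma=\Lambda$ and $\rho=\mu$, provides $g_0$, because $18\mu^2\le\varepsilon_0$ and $360\mu=\sqrt{18\varepsilon_0}$.

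Suppose that $g_j$ has been constructed, with $j<N$. Two applications of lemma 2.2 give

$$\operatorname{dist}\big(g_j(x),G_x(K_j+1,\tfrac14\varepsilon_j)\big)\le\left(1+\tfrac1{\sqrt2}+\tfrac12\right)\sqrt{H\varepsilon_j}\le\sqrt{5H\varepsilon_j}.$$

Let $p(x)$ be the point of $G_x(K_{j+1},\varepsilon_{j+1})$ nearest to $g_j(x)$. By lemma 2.3, with $K=K_j+1$ and $\varepsilon=\varepsilon_j/4$,

$$\begin{aligned}|p(x)-p(y)|^2&\le(25+7jH)|x-y|^2+5H\sqrt{\varepsilon_j}\,|x-y|\\&\le(25+7(j+1)H)|x-y|^2+2H\varepsilon_{j+1}.\end{aligned}$$

Here we used $5\sqrt{\varepsilon_j}\,|x-y|\le\frac{25}4|x-y|^2+\varepsilon_j$. Lemma 1.4, with $\eta=\sqrt{H\varepsilon_{j+1}}$, yields a map $g_{j+1}$ satisfying (9).

Now take $g=g_N$. Since $H\ge18$ and $N\le H/2$, we have $\operatorname{Lip}(g)\le2H$. Every nonzero $d\in\Lambda$ satisfies $\varepsilon_N\le|d|^2$, so (1) and (9) give

$$|f(x+d)-f(x)-g(x)\cdot d|\le\left(\tfrac1{10}+H+1+\sqrt H\right)|d|^2\le2H|d|^2.$$

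By corollary 1.1, $f$ has an interpolant with $\operatorname{Lip}(\nabla F)\le10H$. Hence $\kappa(\Lambda)\le50H$. $\square$

**Corollary 2.1.** *For every $n$, $\ \frac13\log_2n\le\kappa(\mathbb Z^n)\le2100+100\log_2n$.*

*Proof.* Combine example 2.1 with theorem 2.1 and $\gamma(\mathbb Z^n)=\sqrt n$. $\square$

**Corollary 2.2.** *For every $n$ there is a lattice $\Lambda$ with $\mathbb Z^n\subset\Lambda\subset\mathbb R^n$, $\lambda(\Lambda)=1$ and $\kappa(\Lambda)\le2500$.*

*Proof.* We use the construction of Rogers [17], starting from $\Lambda=\mathbb Z^n$. As long as some $z\in\frac13\Lambda$ has $\operatorname{dist}(z,\Lambda)\ge1$, replace $\Lambda$ by the lattice $\Lambda\cup(\Lambda+z)\cup(\Lambda-z)$. This preserves $\lambda=1$ and divides the covolume by $3$. The process stops, since the covolume is at least the volume of a ball of radius $\frac12$.

For the final lattice every point of $\frac13\Lambda$ is within distance $1$ of $\Lambda$, so $\mu\le\frac13\mu+1$. Thus $\gamma\le3$, and theorem 2.1 applies. $\square$

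The ratio $\gamma(\Lambda)$ is unbounded in each dimension $n\ge2$. The next result bounds $\kappa(\Lambda)$ independently of it.

**Theorem 2.2.** *For every full-rank lattice $\Lambda\subset\mathbb R^n$, $\ \kappa(\Lambda)\le10^6\sqrt n$.*

*Proof.* Let $[f]\le\frac15$ and $A=198$. For $j\in\mathbb Z$ let $V_j$ be the span of the lattice vectors of length at most $2^j$, and let $P_j$ be the orthogonal projection onto $V_j$. By lemma 1.2(i), the group $\Gamma_j=\Lambda\cap V_j$ has covering radius at most $\rho_j=2^j\sqrt n$.

Lemma 2.1 gives $5$-Lipschitz maps $g_j:\Lambda\to V_j$ satisfying (6) for $\Gamma_j$ and $\rho_j$. Define

$$g=\sum_j(P_j-P_{j-1})g_j.$$

At most $n$ terms are nonzero, and their ranges are mutually orthogonal. Hence $\operatorname{Lip}(g)\le5\sqrt n$.

Fix $x$ and omit it from the notation. The vector $u_j=P_{j-1}g_j-g_{j-1}$ lies in $V_{j-1}$ and satisfies $u_j\cdot d\le2A(|d|^2+\rho_j^2)$ on $\Gamma_{j-1}$. By lemma 1.2(iii), $|u_j|\le20A\rho_j$. Moreover,

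$$P_jg-g_j=(P_{j-1}g-g_{j-1})-u_j,$$

and all these vectors vanish when $2^j<\lambda(\Lambda)$. Summing, we get $|P_jg-g_j|\le40A\rho_j$.

Given a nonzero $d\in\Lambda$, choose $j$ with $2^{j-1}<|d|\le2^j$ and put $t=\lceil\sqrt n\rceil$. Then $d\in\Gamma_j$ and $\rho_j\le2t|d|$. By (2), $|\varphi_x(td)-t\varphi_x(d)|\le\frac12t^2|d|^2$. Applying (6) to $td$ and dividing by $t$, we obtain

$$|\varphi_x(d)-g_j\cdot d|\le\left(5A+\tfrac12\right)t|d|^2.$$

Also $|(g-g_j)\cdot d|=|(P_jg-g_j)\cdot d|\le80At|d|^2$. In view of (1), corollary 1.1 applies with $K=(85A+1)t$ and $L=5t$. Since $t\le2\sqrt n$,

$$\kappa(\Lambda)\le5(340A+9)t\le10^6\sqrt n.\qquad\square$$

To show that this order is attained, we use the fact that pure second derivatives do not control the mixed one (de Leeuw and Mirkil [6]; Ornstein [15] in $L^1$). We need a version in which the mixed derivative is large on a fixed proportion of a line. It follows by the classical method of adding faster and faster oscillations.

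**Lemma 2.4.** *Let $0<\eta\le1$. There is a function $h(s,t)$ in $C^\infty(\mathbb R^2)$, which is $1$-periodic in $s$, odd in $t$ and zero for $|t|\ge1$, such that*

$$\sup|h_{ss}|<\eta,\qquad\sup|h_{tt}|<\eta,\qquad\sup|h_{st}|<1,\qquad\int_0^1|h_{st}(s,0)|\,ds>\tfrac12.$$

*Proof.* Let $\mathcal H$ be the class of functions with all these properties except possibly the last. It contains $0$. Put $I(h)=\int_0^1h_{st}(s,0)^2ds$ and $S=\sup_{\mathcal H}I\le1$. Since $|h_{st}|\ge h_{st}^2$, it is enough to show that $S=1$.

Fix an odd function $\chi\in C^\infty(\mathbb R)$, zero outside $[-1,1]$, with $|\chi|,|\chi'|,|\chi''|\le\eta/4$ and $\tau=\chi'(0)>0$. Given $h\in\mathcal H$, put $m(s)=h_{st}(s,0)$ and $a=1-m^2$. For $\omega$ a large multiple of $2\pi$ define

$$h^\omega(s,t)=h(s,t)+\omega^{-2}a(s)\sin(\omega s)\chi(\omega t).$$

Outside the strip $|t|\le1/\omega$ nothing is changed. Inside it, $h_{ss}$ and $h_{tt}$ are $O(1/\omega)$, because they are odd in $t$. So, uniformly in the strip,

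$$\begin{aligned}h^\omega_{ss}&=-a(s)\sin(\omega s)\chi(\omega t)+O(1/\omega),\\h^\omega_{tt}&=a(s)\sin(\omega s)\chi''(\omega t)+O(1/\omega),\\h^\omega_{st}&=m(s)+a(s)\cos(\omega s)\chi'(\omega t)+O(1/\omega).\end{aligned}$$

We have $0<a\le1$ and $|m|+\frac14a\le\frac12(1+\max|m|)<1$. Hence $h^\omega\in\mathcal H$ for large $\omega$. By the Riemann–Lebesgue lemma and Jensen's inequality,

$$S\ge\lim_{\omega\to\infty}I(h^\omega)=I(h)+\frac{\tau^2}2\int_0^1a^2\,ds\ge I(h)+\frac{\tau^2}2\big(1-I(h)\big)^2.$$

Letting $I(h)$ tend to $S$, we get $S=1$. $\square$

**Theorem 2.3.** *For every $n\ge2$ there are positive integers $r_1,\dots,r_{n-1}$ such that the lattice $\Lambda=\mathbb Z\times r_1\mathbb Z\times\dots\times r_{n-1}\mathbb Z$ satisfies $\kappa(\Lambda)\ge\frac1{12}\sqrt{n-1}$.*

*Proof.* Put $k=n-1$ and take $h$ from lemma 2.4 with $\eta=1/k$. The function $w(s)=h_t(s,0)$ is $1$-periodic and $1$-Lipschitz, and its variation on $[0,1]$ exceeds $\frac12$. Choose positive integers $\ell$ and $Q$ with

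$$\sum_{i=1}^\ell\left|w\left(\tfrac i\ell\right)-w\left(\tfrac{i-1}\ell\right)\right|\ge\tfrac12,\qquad Q\ge8\ell(1+\sqrt k),\qquad Q^2\ge4k\sup|h|.$$

Set $r_j=Q^{2j-1}$ and $R_j=Q^{2j}$. On $\Lambda$ define

$$f=\sum_{j=1}^kf_j,\qquad f_j(s,t_1,\dots,t_k)=R_j^2\,h\left(\frac s{R_j},\frac{t_j}{R_j}\right).$$

i) *We have $[f]\le3$.* Let $d=(d_0,\dots,d_k)\in\Lambda$ be nonzero, and let $i$ be the largest index with $d_i\ne0$. For $1\le j\le k$ there are three cases.

- If $j>i$, then $d_j=0$, and the bound on $h_{ss}$ gives $|\delta_2^df_j|\le|d|^2/k$.
- If $j<i$, then $|d|\ge r_i\ge QR_j$, and $|\delta_2^df_j|\le4R_j^2\sup|h|\le|d|^2/k$.
- If $j=i$, then $|\delta_2^df_j|\le2|d|^2$, because the Hessian of $h$ has norm at most $2$.

Summing over $j$ proves the claim.

ii) *Every interpolant $F$ has $L=\operatorname{Lip}(\nabla F)\ge\frac14\sqrt k$.* We may assume $L\le\sqrt k$. Put $v_j(s)=\frac{\partial F}{\partial t_j}(s,0)$, and let $e_j$ be the $j$-th coordinate vector of $\mathbb R^k$. For integer $s$,

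$$F(s,r_je_j)-F(s,0)=R_j^2\,h(s/R_j,r_j/R_j).$$

Taylor's formula on both sides gives $|v_j(s)-R_jw(s/R_j)|\le\frac12(L+1)r_j$. The difference on the left is $(L+1)$-Lipschitz in $s$. Therefore, for all real $s$,

$$|v_j(s)-R_jw(s/R_j)|\le(L+1)r_j\le\frac{R_j}{8\ell}.$$

Divide an interval $[\nu R_j,(\nu+1)R_j]$, with $\nu\in\mathbb Z$, into $\ell$ equal parts. The variation of $v_j$ on this interval is at least

$$\frac{R_j}2-2\ell\cdot\frac{R_j}{8\ell}=\frac{R_j}4.$$

Since $R_j$ divides $R_k$, it follows that $\int_0^{R_k}|v_j'|\,ds\ge\frac14R_k$ for every $j$. On the other hand, the map $(v_1,\dots,v_k)$ is $L$-Lipschitz, so $\sum_j|v_j'|\le L\sqrt k$ almost everywhere. Hence $\frac14k\le L\sqrt k$.

The theorem follows by applying definition 2.1 to $f/3$. $\square$

**Remark 2.1.** Example 2.1 gives $\kappa(\mathbb Z^n)\ge\ln\gamma(\mathbb Z^n)$. So the logarithm in theorem 2.1 has the best possible order among bounds depending on $\gamma$ alone. By theorem 2.2, however, $\log\gamma$ is not a lower bound for every lattice. We have not determined the order of $\kappa(\Lambda)$ for each individual $\Lambda$.

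**Remark 2.2.** The formula of example 2.1 defines a function on the finitely supported integer sequences in $\ell_2$, with second divided differences bounded by $2$. Restriction to the subspaces $\mathbb R^n$ shows that it has no extension to $\ell_2$ with globally Lipschitz gradient.

## 3 Optimality conditions for problems sampled on a lattice

We now consider the problem

$$P)\qquad\min_{x\in\Lambda}f(x),$$

where $[f]<\infty$ and $m=\inf_\Lambda f>-\infty$. Let $F$ be an interpolant with $\operatorname{Lip}(\nabla F)\le L$. One exists for every $L>\kappa(\Lambda)[f]$.

Between the nodes, $F$ may fall below $m$, and its gradient need not vanish at a solution of $P)$. We show that both defects can be removed at the cost of an absolute factor. The argument uses the Voronoi cell

$$\mathcal V=\{u\in\mathbb R^n:\ u\cdot d\le\tfrac12|d|^2\ \text{ for all }d\in\Lambda\}.$$

It is a symmetric polytope, and finitely many of these inequalities define it.

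**Theorem 3.1.** *(necessary condition) For every $x\in\Lambda$,*

$$\operatorname{dist}(\nabla F(x),L\mathcal V)^2\le2L\,(f(x)-m).$$

*In particular, $\nabla F(x_0)\in L\mathcal V$ whenever $x_0$ solves $P)$.*

*Proof.* Put $u=-\nabla F(x)/L$ and $\varepsilon=(f(x)-m)/L$. From (4) and $f(x+d)\ge m$ we get

$$u\cdot d\le\tfrac12|d|^2+\varepsilon\qquad(d\in\Lambda).\tag{10}$$

Let $v$ be the point of $\mathcal V$ nearest to $u$. The vector $w=u-v$ lies in the normal cone of $\mathcal V$ at $v$. It is therefore a finite sum $\sum c_id_i$, with $c_i\ge0$, $d_i\in\Lambda$ and $v\cdot d_i=\frac12|d_i|^2$.

Round the $c_i$ to neighboring integers $N_i$, independently and without bias. The variance of $N_i$ is at most $c_i$. Thus $X=\sum N_id_i$ takes values in $\Lambda$, has mean $w$, and satisfies

$$\mathbb E|X|^2\le|w|^2+\sum_i c_i|d_i|^2=|w|^2+2v\cdot w.$$

Taking $d=X$ in (10) and averaging gives $u\cdot w\le\frac12|w|^2+v\cdot w+\varepsilon$, that is, $|w|^2\le2\varepsilon$. Since $\mathcal V=-\mathcal V$, this is the assertion. $\square$

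**Theorem 3.2.** *(sufficient condition) There is an interpolant $\tilde F$ of $f$ with $\operatorname{Lip}(\nabla\tilde F)\le5L$ and $\inf_{\mathbb R^n}\tilde F=m$. In particular, every solution of $P)$ is a global minimum point of $\tilde F$.*

*Proof.* Let $\Pi$ be the nearest point projection onto $L\mathcal V$. For $x\in\Lambda$ put

$$g(x)=\nabla F(x)-\Pi(\nabla F(x)).$$

The map $I-\Pi$ is nonexpansive, so $g$ is $L$-Lipschitz. By (4) and the definition of $\mathcal V$,

$$|f(x+d)-f(x)-g(x)\cdot d|\le L|d|^2\qquad(x,d\in\Lambda).$$

By corollary 1.1 we can apply theorem 1.1 with $M=5L$. Let $\tilde F=\operatorname{conv}q-\frac M2|\cdot|^2$ be the resulting interpolant.

Theorem 3.1 says that $|g(x)|^2\le2L(f(x)-m)$. Hence, for all $x\in\Lambda$ and $z\in\mathbb R^n$,

$$f(x)+g(x)\cdot(z-x)+\tfrac M2|z-x|^2\ge f(x)-\frac{|g(x)|^2}{2M}\ge m.$$

So the convex function $m+\frac M2|z|^2$ lies below $q$, and therefore below $\operatorname{conv}q$. This gives $\tilde F\ge m$. Since $\tilde F=f$ on $\Lambda$, its infimum equals $m$. $\square$
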